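# A Short Proof of Zero Asymptotic Queueing Delay for Parallel Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng and Wang proved that the batch-filling policy achieves zero asymptotic queueing delay for jobs of $k$ parallel tasks, using $d=\omega\big(\frac{1}{(1-\lambda)\log k}\big)$ probes per task. Their theorem concerns $N$ exponential servers with finite buffers, a load $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<0.5$, and a prescribed range of $k$. Its proof combines Stein's method, state-space collapse and concentration bounds.

We give a short proof of the full theorem that uses none of these tools. One drift computation and Jensen's inequality show that the exponential moments of the number of tasks above each queueing position obey a scalar recursion. Three steps of this recursion give the theorem, with smaller error terms.

We also reprove the impossibility result of Weng and Wang and close the gap between their two bounds. With unlimited buffers, $0<\alpha<1$, $k\to\infty$, and $k\le N^\gamma$ for a constant $\gamma<1-\alpha$, batch-filling achieves zero queueing delay if and only if $d=e^{\omega(\log N/\log k)}$.

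## 1 Introduction

A dispatcher in a large computing cluster wants to keep work from waiting while inspecting few queues. The Power-of-$d$-choices (Po$d$) policy [9, 12] sends each job to the shortest of $d$ sampled queues. For single-task jobs in heavy traffic, it is well understood how large $d$ must be for waiting to vanish [8, 10]. Many jobs, however, consist of parallel tasks and finish only with their slowest task. Weng and Wang [13] showed that such jobs can do with fewer probes per task. This paper gives a simpler proof of their result.

**Zero queueing delay for parallel jobs.** Let $T$ be the steady-state delay of a job with $k$ tasks, and let $T^*$ be the largest service time among these tasks. Following [13], we say that *zero queueing delay* is achieved if

$$
\frac{\mathbb E[T-T^*]}{\mathbb E[T^*]}\to0\quad\text{as the number of servers }N\to\infty .
$$

For exponential service times of rate 1, $\mathbb E[T^*]=H_k=1+\frac12+\dots+\frac1k$. So for $k\to\infty$ the requirement is $\mathbb E[T]=(1+o(1))\ln k$.

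**Probe overhead and batch-filling policy.** Batch-filling [14] samples $kd$ queues for each job. It places the tasks one at a time, each in a sampled queue that is shortest at that moment. The ratio $d$ is the *probe overhead*.

**Challenges and our results.** Let $S_\ell$ be the steady-state fraction of queues with at least $\ell$ tasks, and let $\lambda$ be the load. For integer $d$, flow balance gives $\mathbb E[S_{\ell+1}]\le\lambda\,\mathbb E[S_\ell^{\,d}]$. This inequality cannot be iterated, because $x^d$ is convex and $\mathbb E[S_\ell^{\,d}]$ may be far larger than $(\mathbb E S_\ell)^d$. The proof in [13] therefore controls the fluctuations of the state. It uses a concentration bound for sampling without replacement, a state-space collapse lemma, a Lyapunov tail bound, and Stein's method.

We avoid this work by replacing the means $\mathbb E[S_\ell]$ with the numbers

$$
\sigma_\ell=\frac1\theta\ln\frac{\mathbb E\exp\big(\theta\sum_{i\ge\ell}S_i\big)}{\mathbb E\exp\big(\theta\sum_{i>\ell}S_i\big)}
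$$

for a suitable $\theta>0$. These numbers satisfy a closed recursion (Lemma 4.3), and their tail sums bound those of the means. This yields the main result of [13], namely Theorems 3.1 and 3.2 below. The complete proof is Section 4 together with the two short arguments in Appendix A.

Sections 5 and 6 are additions, and the main proof does not depend on them. Section 5 derives the impossibility results of [13] from level crossing. Section 6 finds the exact threshold on $d$, a question left open in [13], for unlimited buffers and the range of $k$ given in the abstract.

**Related work.** The closest work is [13], which contains the only earlier proof of the main result that we know of. That proof builds on the analysis of single-task jobs by Liu and Ying [8]. Ying, Srikant and Kang [14] introduced batch-filling and found its mean-field equilibrium at constant load. Queue lengths in that equilibrium are about $\log\frac1{1-\lambda}/\log(1+\lambda d)$, which suggests the threshold of Section 6. For single-task jobs in heavy traffic, Brightwell, Fairthorne and Luczak [2] and Varma, Castro and Maguluri [11] prove bounds of this type through sequences of Lyapunov functions.

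Several of our ingredients are standard. Exponential drift bounds are classical [4], and setting the drift of an exponential to zero is the transform method of [5, 6]. The tail sums $\sum_{i>\ell}S_i$ appear in coupling arguments such as [10]. Our recursion imitates the Po$d$ fixed-point equation $s_{\ell+1}=\lambda s_\ell^d$ [9, 12] and the layered induction of [1]. Lemma 4.1 is a folklore bound that is also used in [13]. Lemma 5.1 and the removal of the buffer limit in Appendix B.1 have single-task counterparts in [7]; see also [3]. The step that we have not seen elsewhere is closing the recursion through the ratios that define $\sigma_\ell$.

## 2 Model

We use the model of [13]. There are $N$ servers, each with a First-Come-First-Serve queue. Jobs arrive as a Poisson process of rate $N\lambda/k$. Each job has $k$ tasks, and service times are independent and exponential with rate 1. We write

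$$
\epsilon=1-\lambda=\beta N^{-\alpha},
$$

where $\alpha>0$ and $0<\beta\le1$ are constants. All asymptotic notation refers to $N\to\infty$.

Each job samples $kd$ distinct queues uniformly at random and is placed by batch-filling. Here $kd$ is an integer and $1\le d\le N/k$, but $d$ need not be an integer. A task has *position* $p$ if $p-1$ tasks are ahead of it. Batch-filling uses the vacant positions of the sampled queues from the lowest upward.

Each queue has a buffer of size $b$, rounded down if it is not an integer. If some task would get a position above $b$, the whole job is *dropped*. Otherwise the job is *admitted*. The steady-state dropping probability is $p_{\mathrm d}$.

The state $\boldsymbol s=(s_0,s_1,\dots)$ lists the fraction $s_i$ of queues with at least $i$ tasks. Thus $s_0=1$, and $s_i=0$ for $i>b$. The state is a continuous-time Markov chain, whose generator we denote by $G$. The empty state is reachable from every state, so for finite $b$ there is a unique stationary distribution. Appendix B.1 treats $b=\infty$. Let $\boldsymbol S$ have the stationary distribution. Since arrivals are Poisson, this is also the distribution of the state seen by an arriving job.

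We use the following quantities.

- $R_\ell=\sum_{i>\ell}S_i$, for $\ell\ge-1$. For $\ell\ge0$, $NR_\ell$ counts the tasks at positions above $\ell$.
- $A_\ell$ is the number of tasks of an arriving job that are given positions above $\ell$.
- $L$ is the highest position given to a task of that job.

Both $A_\ell$ and $L$ are evaluated before the decision to drop.

## 3 Main Results

The theorems of this section are numbered as in [13]. Each contains its counterpart there.

**Achievability Results.** Put $\delta=\exp(-N^{\alpha/3}/8)$, which is smaller than every power of $1/N$ for large $N$.

**Theorem 3.1.** *Let $0<\alpha<0.5$. Suppose that*

$$
k=o\Big(\frac{N^{0.5-\alpha}}{\log^2N}\Big),\qquad \frac{k}{\log k}=\Omega(\log N),\qquad b=\min\Big\{N^\alpha,\frac{N^{0.5-\alpha}}k\Big\},
$$

*and that $d\ge\frac{8}{(1-\lambda)h}$ for some $h$ with $h=\omega(1)$ and $h=o(\log k)$. Then, for all sufficiently large $N$,*

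$$
\mathbb E\Big[\max\Big\{\sum_{i=1}^bS_i-h\big(1-\tfrac12\beta N^{-\alpha}\big),0\Big\}\Big]\le\mathbb E\Big[\sum_{i=3}^bS_i\Big]\le b\delta\le\frac5{\sqrt N\log N}.
$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*

$$
\mathbb E[T\mid\text{admitted}]=\ln k+O(\ln\ln k),
$$

*and $p_{\mathrm d}\le kb\delta\le\frac{11}{b\sqrt N\log N}$ for all sufficiently large $N$.*

If $d=\omega\big(\frac1{(1-\lambda)\log k}\big)$, then $h=\max\{8/(\epsilon d),\sqrt{\log k}\}$ meets the conditions on $h$. So this probe overhead achieves zero queueing delay for the stated $k$ and $b$.

**Impossibility Results.**

**Theorem 3.3.** *Let the buffers be unlimited. Suppose that $k\to\infty$, $\log k=o(\log N)$ and $d=e^{o(\log N/\log k)}$. Then, for any positive integer $h=O(\log k)$,*

$$
\mathbb P\Big\{\sum_{i=1}^hS_i\ge h-\frac1{3d}\Big\}\to1 .
$$

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, $\mathbb E[T]\ge2\ln k$ for all sufficiently large $N$.*

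The versions in [13] assume in addition that $\alpha<0.5$ and $\log k=o(\sqrt{\log N})$. They bound the probability in Theorem 3.3 from below by $1/(4e^2)$.

## 4 Proofs for Achievability Results (Theorems 3.1 and 3.2)

We begin with two facts about a single arriving job. They hold for all parameter values and are proved in Appendix A.

**Job delay and positions.** The first fact bounds the delay by a linear function of the highest position.

**Lemma 4.1.** *For an admitted job and every $u>0$,*

$$
H_k\le\mathbb E[T\mid\text{the placement of its tasks}]\le\Big(1+\frac1u\Big)\big(\ln k+L\ln(1+u)\big).
$$

**Positions and states.** The second fact compares batch-filling with giving each task $\lfloor d\rfloor$ probes of its own.

**Lemma 4.2.** *For every state $\boldsymbol s$ and every $\ell\ge0$, we have $\mathbb E[A_\ell\mid\boldsymbol S=\boldsymbol s]\le k\,s_\ell^{\lfloor d\rfloor}$. In particular,*

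$$
\mathbb P\{L>\ell\}\le\mathbb E[A_\ell]\le k\,\mathbb E[S_\ell].
$$

**Proof sketch for Theorems 3.1 and 3.2.** Setting the drift of $e^{\theta R_\ell}$ to zero gives a flow-balance inequality under the stationary distribution reweighted by $e^{\theta R_\ell}$. Multiplying this weight by $e^{\theta S_\ell}$ gives the weight for level $\ell-1$. Multiplying it by $e^{-\theta S_{\ell+1}}$ gives the weight for level $\ell+1$. Both sides of the inequality can therefore be expressed through neighboring exponential moments. The resulting recursion shows that almost no task gets a position above 3, and Lemma 4.1 turns this into the delay bound.

### 4.1 Proof of Theorem 3.1

**Lemma 4.3 (Moment Recursion).** *Let $b<\infty$ and $0<\theta\le\min\{\lfloor d\rfloor,\frac{\epsilon N}{2k}\}$. Define*

$$
M_\ell=\mathbb E\big[e^{\theta R_\ell}\big]\quad(\ell\ge-1),\qquad \sigma_\ell=\frac1\theta\ln\frac{M_{\ell-1}}{M_\ell}\quad(\ell\ge0).
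$$

*Then $\sigma_0=1$, every $\sigma_\ell$ lies in $[0,1]$, and for every $\ell\ge0$,*

$$
\sigma_{\ell+1}\le e^{-\epsilon/2-\theta(1-\sigma_\ell)}\qquad\text{and}\qquad\mathbb E[R_\ell]\le\sum_{i=\ell+1}^b\sigma_i. \tag{1}
$$

*Proof.* Write $\mathbb E_\ell[X]=\mathbb E[Xe^{\theta R_\ell}]/M_\ell$. Since $R_{\ell-1}=R_\ell+S_\ell$ and $R_{\ell+1}=R_\ell-S_{\ell+1}$,

$$
\mathbb E_\ell\big[e^{\theta S_\ell}\big]=e^{\theta\sigma_\ell},\qquad\mathbb E_\ell\big[e^{-\theta S_{\ell+1}}\big]=e^{-\theta\sigma_{\ell+1}}. \tag{2}
$$

The first identity shows that $\sigma_0=1$ and $\sigma_\ell\in[0,1]$.

Let $z=e^{\theta/N}$ and $f(\boldsymbol s)=\exp\big(\theta\sum_{i>\ell}s_i\big)$. A departure from a queue longer than $\ell$ divides $f$ by $z$, and such departures occur at rate $Ns_{\ell+1}$. Other departures leave $f$ unchanged. An arrival multiplies $f$ by at most $z^{A_\ell}$, whether or not the job is dropped. Since $A_\ell\le k$,

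$$
z^{A_\ell}-1=(1-z^{-1})(z+z^2+\dots+z^{A_\ell})\le(1-z^{-1})\,z^kA_\ell .
$$

Arrivals occur at rate $N\lambda/k$, so Lemma 4.2 gives

$$
Gf(\boldsymbol s)\le N(1-z^{-1})\,f(\boldsymbol s)\Big(\lambda z^k s_\ell^{\lfloor d\rfloor}-s_{\ell+1}\Big).
$$

The state space is finite, so $\mathbb E[Gf(\boldsymbol S)]=0$. Also $\lambda z^k\le e^{-\epsilon+k\theta/N}\le e^{-\epsilon/2}$. Hence

$$
\sigma_{\ell+1}\le\mathbb E_\ell[S_{\ell+1}]\le e^{-\epsilon/2}\,\mathbb E_\ell\big[S_\ell^{\lfloor d\rfloor}\big], \tag{3}
$$

where the first inequality is Jensen's inequality applied to the second identity in (2).

For $x\in[0,1]$ we have $x^{\lfloor d\rfloor}\le x^\theta\le e^{-\theta(1-x)}$. By the first identity in (2), the last expectation in (3) is therefore at most $e^{-\theta(1-\sigma_\ell)}$. This proves the recursion.

Finally, Jensen's inequality gives $\mathbb E[R_\ell]\le\theta^{-1}\ln M_\ell$. The right side equals $\sum_{i=\ell+1}^b\sigma_i$, because $M_i=1$ for $i\ge b$. ∎

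*Proof of Theorem 3.1.* Take $\theta=\epsilon^{-2/3}$. This choice is allowed in Lemma 4.3 for large $N$, because

$$
d\ge\frac8{\epsilon h}\ \text{ with }\ h=O(\log N),\qquad\text{and}\qquad\frac{k\theta}{\epsilon N}=O\big(N^{2\alpha/3-1/2}\big)=o(1).
$$

Apply (1) three times, using $e^{-x}\le1-x/2$ on $[0,1]$:

$$
\sigma_1\le1-\frac\epsilon4,\qquad\sigma_2\le e^{-\epsilon^{1/3}/4}\le1-\frac{\epsilon^{1/3}}8,\qquad\sigma_3\le e^{-\epsilon^{-1/3}/8}\le\delta .
$$

For large $N$ we have $\delta\le1-\epsilon^{1/3}/8$. The last step therefore repeats, and $\sigma_i\le\delta$ for all $i\ge3$. By (1),

$$
\mathbb E[R_2]\le b\delta. \tag{4}
$$

Now $\sum_{i=1}^bS_i\le2+R_2$, and $h(1-\epsilon/2)\ge2$ for large $N$. So the maximum in the theorem is at most $R_2$. Since $b\le N$, we also have $b\delta\le5/(\sqrt N\log N)$ for large $N$. ∎

### 4.2 Proof of Theorem 3.2

The assumptions give $k,b\to\infty$ and $k,b\le N$. By Lemma 4.2 and (4),

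$$
p_{\mathrm d}=\mathbb P\{L>b\}\le\mathbb P\{L>3\}\le k\,\mathbb E[S_3]\le kb\delta .
$$

This is at most $11/(b\sqrt N\log N)$ for large $N$. An admitted job has $L\le b$, so for large $N$,

$$
\mathbb E[L\mid\text{admitted}]\le3+\frac{b\cdot kb\delta}{1-p_{\mathrm d}}\le4 .
$$

Lemma 4.1 with $u=\ln k$ now gives

$$
\ln k\le\mathbb E[T\mid\text{admitted}]\le\Big(1+\frac1{\ln k}\Big)\big(\ln k+4\ln(1+\ln k)\big)=\ln k+O(\ln\ln k).\qquad∎
$$

## 5 Proofs for Impossibility Results (Theorems 3.3 and 3.4)

First moments suffice in this direction.

**Lemma 5.1.** *Let the buffers be unlimited, let $h$ be a positive integer, and put $\eta=\epsilon(1+d)^h$. Then*

$$
d\sum_{\ell=1}^h\mathbb E[1-S_\ell]\le\eta\qquad\text{and}\qquad\mathbb E[k-A_h]\le k\eta .
$$

*Proof.* Let $x_\ell=\mathbb E[1-S_\ell]$, and let $B_\ell$ be the number of tasks of an arriving job that get position exactly $\ell$. These tasks go to distinct sampled queues that were shorter than $\ell$, so $\mathbb E[B_\ell]\le kd\,x_\ell$.

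The function $s_\ell$ and the transition rates are bounded, so its mean drift is zero. For $\ell\ge1$ this says

$$
x_{\ell+1}-x_\ell=\mathbb E[S_\ell-S_{\ell+1}]=\frac\lambda k\,\mathbb E[B_\ell]\le d\,x_\ell .
$$

Summing the second equality over $\ell$ gives $\mathbb E[S_1]=\lambda$, that is, $x_1=\epsilon$. Hence $x_\ell\le\epsilon(1+d)^{\ell-1}$. The first claim follows by summing this bound, and the second follows from $k-A_h=B_1+\dots+B_h$. ∎

### 5.1 Proof of Theorem 3.3

The assumptions give $h\ln(1+d)\le h\ln2+h\ln d=o(\ln N)$, so $\eta\to0$. By Markov's inequality and Lemma 5.1,

$$
\mathbb P\Big\{\sum_{\ell=1}^h(1-S_\ell)>\frac1{3d}\Big\}\le3\eta\to0 .\qquad∎
$$

### 5.2 Proof of Theorem 3.4

Take $h=\lceil3\ln k\rceil$, so that again $\eta\to0$. By Markov's inequality and Lemma 5.1, $\mathbb P\{A_h=0\}\le\eta$. A task at position $p$ has mean delay $p$. Therefore $\mathbb E[T]\ge(1-\eta)h\ge2\ln k$ for large $N$. ∎

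## 6 Discussion on the Exact Threshold

Theorem 3.2 needs only three steps of the recursion, although a job can tolerate positions as high as $o(\log k)$. Running the recursion for that many steps gives a condition that matches Lemma 5.1.

**Theorem 6.1.** *Let $0<\alpha<1$ and let the buffers be unlimited. Suppose that $k\to\infty$ and that $k\le N^\gamma$ for a constant $\gamma<1-\alpha$. Then batch-filling achieves zero queueing delay if and only if*

$$
\ln d=\omega\Big(\frac{\ln N}{\ln k}\Big).
$$

The proof is in Appendix B. For example, when $k$ is a fixed power of $N$ in this range, zero queueing delay holds exactly when $d\to\infty$, however slowly.

## 7 Conclusions

The achievability theorem of Weng and Wang follows from one recursion for exponential moments, with no separate analysis of where the state concentrates. Together with level crossing, the same recursion determines the required probe overhead in the setting of Theorem 6.1. Our arguments rely on exponential service times, and we do not address other distributions.

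## A Proofs of Lemmas 4.1 and 4.2

### A.1 Proof of Lemma 4.1

Condition on the placement. The job's own service times are independent of it, and $T\ge T^*$. This gives the lower bound.

By memorylessness, the delay $Y_j$ of the $j$th task is a sum of at most $L$ independent exponentials of rate 1. With $t=u/(1+u)$, Jensen's inequality gives

$$
e^{t\,\mathbb E[T]}\le\mathbb E\big[e^{tT}\big]\le\sum_{j=1}^k\mathbb E\big[e^{tY_j}\big]\le k(1-t)^{-L}=k(1+u)^L .
$$

Take logarithms and divide by $t$. ∎

### A.2 Proof of Lemma 4.2

Draw the sampled queues one at a time, and split the first $k\lfloor d\rfloor$ of them into $k$ consecutive groups of size $\lfloor d\rfloor$. Call a group *full* if all its queues have length at least $\ell$. Each group is a uniform sample without replacement, so it is full with probability at most $s_\ell^{\lfloor d\rfloor}$.

If $F$ groups are full, the sampled queues have at least $k-F$ vacant positions at or below $\ell$. Batch-filling uses these before any higher position, so $A_\ell\le F$. Taking expectations proves the first claim. The second follows because $L>\ell$ means $A_\ell\ge1$, and $s_\ell^{\lfloor d\rfloor}\le s_\ell$. ∎

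## B Proof of Theorem 6.1

### B.1 Unlimited buffers

Fix $N,k,d$ and $\lambda$. For any $b\le\infty$, Lemma 4.2 bounds the drift of $\sum_{\ell\ge0}\sum_{i>\ell}s_i$ by

$$
\sum_{\ell\ge0}(\lambda s_\ell-s_{\ell+1})=\lambda-\epsilon\sum_{i\ge1}s_i .
$$

For $b=\infty$, the Foster–Lyapunov criterion gives a stationary distribution. It is unique because the empty state is reachable from every state.

For finite $b$, the same bound gives $\mathbb E[R_0]\le\lambda/\epsilon$, so the stationary distributions are tight as $b\to\infty$. Each balance equation involves finitely many states and does not depend on $b$ once $b$ is large. Every limit point is therefore the stationary distribution for $b=\infty$. In particular, a bound on $\mathbb E[S_\ell]$ that holds for all finite $b$ also holds for $b=\infty$.

### B.2 Sufficiency

Suppose that $\ln d=\omega(\ln N/\ln k)$, and take $\theta=\min\{d-2,\frac{\epsilon N}{2k}\}$. The assumptions on $k$ give $\ln\theta=\omega(\ln N/\ln k)$, and in particular $\theta\to\infty$. Let $N$ be large, and first let $b$ be finite.

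By (1), $1-\sigma_1\ge\epsilon/4$ and $1-\sigma_{\ell+1}\ge\frac12\min\{1,\theta(1-\sigma_\ell)\}$. Induction gives $1-\sigma_\ell\ge\min\{\frac12,\frac\epsilon4(\theta/2)^{\ell-1}\}$ for $\ell\ge1$. Thus

$$
\sigma_m\le\frac12\qquad\text{for}\qquad m=1+\Big\lceil\frac{\ln(2/\epsilon)}{\ln(\theta/2)}\Big\rceil=o(\ln k).
$$

To bound the higher levels, define on $[0,1]$

$$
\phi(x)=\frac{e^{\theta x}-1}{e^\theta-1}=e^{-\theta(1-x)}\,\frac{1-e^{-\theta x}}{1-e^{-\theta}} .
$$

The last fraction is at least $x$ by concavity, so $\phi(x)\ge x^{\theta+1}\ge x^{\lfloor d\rfloor}$. Since $\phi(x)$ is an affine function of $e^{\theta x}$, (3) and (2) give

$$
\sigma_{\ell+1}\le\mathbb E_\ell[\phi(S_\ell)]=\phi(\sigma_\ell).
$$

Put $r=2e^{-\theta/2}\le\frac12$. By convexity, $\phi(x)\le2\phi(\frac12)x\le rx$ for $x\le\frac12$. Hence $\sigma_{m+j}\le r^j/2$, and (1) gives

$$
\mathbb E[S_{m+j}]\le\mathbb E[R_{m+j-1}]\le r^j\qquad(j\ge0).
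$$

By Appendix B.1, the bound $\mathbb E[S_{m+j}]\le r^j$ also holds for $b=\infty$, which we now assume.

Lemma 4.2 gives $\mathbb P\{L>m+j\}\le kr^j$. Since $r\to0$,

$$
\mathbb E[L]\le m+\Big\lceil\frac{\ln k}{\ln(1/r)}\Big\rceil+2=o(\ln k).
$$

By Lemma 4.1, $\limsup\mathbb E[T]/\ln k\le1+1/u$ for every fixed $u>0$, and $\mathbb E[T]\ge\ln k$. So zero queueing delay is achieved.

### B.3 Necessity

If the condition fails, there is a constant $C>0$ such that $\ln k\cdot\ln(1+d)\le C\ln N$ along a subsequence. Work along this subsequence, and put $c=\alpha/(2C)$ and $h=\lfloor c\ln k\rfloor$. Then $\eta\le N^{-\alpha/2}$ in Lemma 5.1, so $A_h\ge k/2$ with probability at least $1-2\eta\to1$. Condition on a placement with $A_h\ge k/2$.

If $L\ge(1+c)\ln k$, the conditional mean of $T$ is at least $(1+c)\ln k$.

Otherwise, each queue receives fewer than $(1+c)\ln k$ tasks. So $n\ge k/(2(1+c)\ln k)$ distinct queues receive a task at a position above $h$. Choose one such task in each of these queues. The service times of the chosen tasks are independent of their waiting times, and each waiting time has mean at least $h$. The chosen task with the largest service time therefore has mean delay at least $h+H_n\ge(1+c-o(1))\ln k$.

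The two cases give $\liminf\mathbb E[T]/\ln k\ge1+c$ along the subsequence. So zero queueing delay is not achieved. ∎
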